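\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotex}{{\frac{d}{dt}}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A global contraction analysis of the Extended Kalman Filter for linear relaxation plants with one monotone sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuous-time Extended Kalman Filter is studied for a linear plant measured through one nondecreasing scalar sensor. The plant is observable and diagonalizable with real nonpositive eigenvalues. The tuning obeys a sign condition, which holds for instance for a symmetric plant with isotropic tuning. It is shown that the modal components of the Kalman gain become nonnegative after a time independent of the sensor. The virtual system of the filter is then nonexpansive on the whole state space, in a polyhedral norm. The filter converges exponentially from every initial estimate and covariance if the plant is asymptotically stable, or if the slope of the sensor lies between two positive constants, however large their ratio. When all tunings are allowed, the largest ratio that guarantees convergence is exactly $2$. With two sensors the result fails.
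\end{abstract}

\section{Introduction}

The Extended Kalman Filter (EKF) computes its gain from a linearization about its own estimate. When the estimate is poor, so is the linearization, and for this reason most convergence theorems for the filter are local \cite{Reif,krener}. Global results are known for high-gain tunings in normal form coordinates \cite{deza}, and for special classes of models with linear measurements \cite{delmoral,karvonen}.

Bonnabel and Slotine \cite{BS} approached the problem through contraction theory \cite{LS}. They freeze the gain along one run of the filter. This defines a \emph{virtual system} \cite{jouffroy}, of which the estimate and the true state are both solutions. They prove that it contracts near the estimate in the metric $P^{-1}$, where $P$ solves the Riccati equation. Even for linear dynamics, the radius they obtain is inversely proportional to the curvature of the output map.

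This leaves open whether the restriction comes from the filter or from the metric. \emph{Can the virtual system contract everywhere, for a sensor that is arbitrarily far from linear?} We show that it does for plants which relax without oscillating, such as thermal or RC networks and discretized diffusions, under their natural tunings and with one monotone sensor. The reason is a sign property of the Riccati equation, which survives arbitrary variations of the linearization point. It turns the error equation into a compartmental system, and such systems are nonexpansive in an $\ell^1$ norm.

Three groups of results are obtained. The first two hold under Assumptions 1 and 2 below, which involve only the linear plant and the tuning. First, for every nondecreasing sensor the error is at most a constant times the slowest mode of the plant, with a constant independent of the sensor (Theorem \ref{main}). Second, if the slope of the sensor lies in $[m,M]$ with $m>0$, the error decays at an explicit and strictly better rate, even when the plant has a conserved quantity (Theorem \ref{rate}). A mean square bound follows for noise of any intensity. Neither result assumes a bound on $P$, on the curvature or on the initial error. Third, the limits of the phenomenon are identified: for unrestricted tunings the exact threshold is $M/m=2$, even on stable plants, and fusing two monotone sensors can create a false equilibrium.

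Section \ref{II} establishes the sign property and the first result. The rate is derived in Section \ref{III}, and the limits in Section \ref{IV}. Section \ref{V} relates the results to the literature.

\section{Global contraction results}\label{II}

Consider the system
\begin{align}
\dotex x=Ax+u(t),\qquad y_m=\phi(Cx)\label{plant}
\end{align}
where $x\in\RR^n$, $C$ is a row vector, $u$ is a known continuous input, and the sensor $\phi:\RR\to\RR$ is twice continuously differentiable with $\phi'\geq0$. Given a symmetric matrix $Q>0$, a number $R>0$ and a symmetric initial value $P(0)>0$, the EKF reads
\begin{align}
\dotex\hat x&=A\hat x+u-K(t)(\phi(C\hat x)-y_m),&K&=PC^T\phi'(C\hat x)/R\label{EKF}\\
\dotex P&=AP+PA^T+Q-\rho(t)PC^TCP,&\rho&=\phi'(C\hat x)^2/R\label{ric}
\end{align}
Both $x$ and $\hat x$ solve the virtual system
\begin{align}\label{virtual}
\dotex z=Az+u-K(t)(\phi(Cz)-y_m(t))
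\end{align}
Write $g=PC^T$ and $k=CPC^T$. The difference $e=z_1-z_2$ of two solutions of \eqref{virtual} obeys
\begin{align}\label{err}
\dotex e=(A-w(t)gC)e,\qquad w=\frac{\phi'(C\hat x)}{R}\int_0^1\phi'(Cz_2+rCe)\,dr\geq0
\end{align}
Infinitesimal displacements obey the same equation, with $\phi'(Cz)$ in place of the integral. From \eqref{ric} and \eqref{err}, the squared length $V=e^TP^{-1}e$ satisfies
\begin{align}\label{V:eq}
\dotex V=-e^TP^{-1}QP^{-1}e+(\rho-2w)(Ce)^2
\end{align}
Already for $n=1$ and $C=1$, this length increases whenever $\rho-2w>Q/P^2$. We shall therefore use another norm, under the following assumptions.

\paragraph*{Assumption 1} The pair $(A,C)$ is observable, and $A$ is diagonalizable with real nonpositive eigenvalues.

\medskip
This is what we call a relaxation plant. Its eigenvalues are simple, by observability. As the EKF commutes with linear changes of coordinates, we may and do use modal coordinates, in which
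$$
A=-\diag(a_1,\dots,a_n),\qquad0\leq a_1<\dots<a_n,\qquad C=(1,\dots,1)
$$
If $n=1$ we put $a_2=+\infty$. The case $a_1=0$ is that of a conserved quantity.

\paragraph*{Assumption 2} In modal coordinates, for every $i$,
$$
q_i:=Q_{ii}+\sum_{j\neq i}\frac{2a_i}{a_i+a_j}Q_{ij}>0
$$

The tunings which satisfy this assumption form an open convex cone. It contains every $Q>0$ with $AQ=QA^T$, since such a $Q$ is diagonal in modal coordinates. In particular, \emph{both assumptions hold if, in the original coordinates, $A=A^T\leq0$, $(A,C)$ is observable and $Q$ is a multiple of the identity.} In general, $\sum_iq_i/(\omega^2+a_i^2)$ is the spectral density of $Cx$ when the plant is driven by white noise of covariance $Q$.

\subsection{The sign of the gain}

In this subsection $\rho$ and $w$ are \emph{arbitrary} continuous nonnegative functions on an interval $[0,t_1)$, and no constant depends on them or on $t_1$. Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm. Recall that the solution of \eqref{ric} exists on the whole interval, with
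\begin{align}\label{open}
0<P(t)\leq e^{At}P(0)e^{A^Tt}+\int_0^te^{As}Qe^{A^Ts}ds
\end{align}

For $a_1\leq\gamma<a_2$, define the norm
$$
\norm e_\gamma=|Ce|+\sum_{i\geq2}v_i|e_i|,\qquad v_i=\frac{a_i-a_1}{a_i-\gamma}
$$
Let $\mu_\gamma(J)=\lim_{h\downarrow0}(\norm{I+hJ}_\gamma-1)/h$ be the associated matrix measure. Along $\dot e=Je$, the right derivative of $\norm e_\gamma$ is at most $\mu_\gamma(J)\norm e_\gamma$. The first lemma explains why the sign of $g$ matters.

\begin{lem}\label{normlem}
If $g\geq0$ and
\begin{align}\label{cond}
w\Big(g_1-(\gamma-a_1)\sum_{i\geq2}\frac{g_i}{a_i-\gamma}\Big)\geq\gamma-a_1
\end{align}
then $\mu_\gamma(A-wgC)\leq-\gamma$. In particular, $g\geq0$ alone implies $\mu_{a_1}(A-wgC)\leq-a_1$.
\end{lem}

\paragraph{Proof} Let $e_0=-Ce$. In the coordinates $(e_0,e_2,\dots,e_n)$, equation \eqref{err} becomes
$$
\dot e_0=-(a_1+wk)e_0+\sum_{i\geq2}(a_i-a_1)e_i,\qquad\dot e_i=wg_ie_0-a_ie_i
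$$
The off-diagonal coefficients are nonnegative, and $\norm\cdot_\gamma$ is the $\ell^1$ norm with weights $1,v_2,\dots,v_n$. It thus suffices to check that each weighted column sum is at most $-\gamma$ times the weight of that column. For $e_i$ the sum is $a_i-a_1-a_iv_i=-\gamma v_i$. For $e_0$, as $k=\sum_ig_i$, it is
$$
-a_1-w\Big(g_1-\sum_{i\geq2}(v_i-1)g_i\Big)
$$
which is at most $-\gamma$ by \eqref{cond}. \hfill$\square$

\medskip
We now rewrite the Riccati equation. Let $Z_{ij}=Q_{ij}/(a_i+a_j)$ for $i\neq j$, and $Z_{ii}=-\sum_{j\neq i}Z_{ij}$. Then $ZC^T=0$ and $AZ+ZA^T+Q=\diag(q_i)$. The symmetric matrix $S=P-Z$ therefore has row sums $g_i$, and
\begin{align}\label{S}
\dot S_{ij}=-(a_i+a_j)S_{ij}+q_i\delta_{ij}-\rho g_ig_j
\end{align}
Introduce the variables
$$
\xi_i=\frac{g_i}{q_i},\qquad Y_{ij}=\frac12\delta_{ij}-\frac{a_jS_{ij}}{q_i}
$$
Summing \eqref{S} over $j$ and dividing by $q_i$ gives the first equation below. Multiplying \eqref{S} by $-a_j/q_i$ gives the second:
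\begin{align}
\dot\xi_i&=\frac12+\sum_jY_{ij}-(a_i+\rho k)\xi_i\label{xi}\\
\dot Y_{ij}&=\rho a_jg_j\xi_i-(a_i+a_j)Y_{ij}\label{Y}
\end{align}

One solution will serve as a reference. Let $\Sigma=Z+\diag(q_i\xi_i^0)$, where $\xi_i^0=1/(2a_i)$ if $a_i>0$. Then $\Sigma_{ij}=Q_{ij}/(a_i+a_j)$ whenever $a_i+a_j>0$. The block of $\Sigma$ which corresponds to the decaying modes is thus their stationary covariance, and is positive definite. If $a_1=0$, we fix $\xi_1^0$ so large that $\Sigma>0$ and $\xi_1^0\geq\xi_i^0$ for all $i$. Let $P^*$ be the solution of \eqref{ric} with the same function $\rho$ and with $P^*(0)=\Sigma$. Stars denote the quantities attached to it.

\begin{lem}\label{poslem}
At all times $Y^*_{ij}\geq0$ and $0\leq\xi_i^*\leq\xi_1^*$. Moreover $\xi_i^*\leq1/(2a_i)$ if $a_i>0$.
\end{lem}

\paragraph{Proof} We drop the stars. Since $g_j=q_j\xi_j$ and $k=\sum_jg_j$, equations \eqref{xi}--\eqref{Y} form a closed polynomial system. If all variables are nonnegative and one of them vanishes, its derivative is nonnegative, because $q_j>0$. The nonnegative orthant is therefore invariant. Initially $\xi_i=\xi_i^0$ and $Y=0$, except that $Y_{11}=1/2$ if $a_1=0$. Hence all variables stay nonnegative.

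Let $\eta_i=(\xi_i,Y_{i1},\dots,Y_{in})^T$. The system can be written
$$
\dot\eta_i=(G(t)-a_iI)\eta_i+(\tfrac12,0,\dots,0)^T
$$
where $G(t)$ \emph{does not depend on $i$}. Its off-diagonal entries are $0$, $1$ or $\rho a_jg_j$, and so are nonnegative. Thus
$$
\dotex(\eta_1-\eta_i)=(G-a_1I)(\eta_1-\eta_i)+(a_i-a_1)\eta_i
$$
is a positive linear system with nonnegative input and initial value, and $\eta_1\geq\eta_i$. Finally, if $a_i>0$, then $Y_{ji}\geq0$ means $S_{ji}\leq\delta_{ij}q_i/(2a_i)$. Summing over $j$ gives the last claim. \hfill$\square$

\medskip
For other initial values the gain may at first have the wrong signs. The next lemma bounds both the length and the severity of this transient.

\begin{lem}\label{entry}
There are constants $T$ and $B$, depending only on $(A,C,Q,P(0))$, such that
$$
g(t)\geq0\quad\text{for }t\geq T,\qquad\sum_i|g_i(t)|\leq Bk(t)\quad\text{for }t\leq T
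$$
\end{lem}

\paragraph{Proof} The letters $c,\varepsilon$ denote positive constants depending only on $(A,C,Q,P(0))$. Let $\Phi(t)$ and $\Phi^*(t)$ be the transition matrices from time $0$ of $A-\rho gC$ and $A-\rho g^*C$. The difference $\Delta=P-P^*$ satisfies $\dot\Delta=(A-\rho g^*C)\Delta+\Delta(A-\rho gC)^T$, whence
\begin{align}\label{Delta}
\Delta(t)=\Phi^*(t)\Delta(0)\Phi(t)^T
\end{align}
By Lemmas \ref{normlem} and \ref{poslem}, $\norm{\Phi^*(t)}_{a_1}\leq1$.

By \eqref{open} we have $P(t)\leq c(1+t)I$, and $P_{jj}(t)\leq c$ whenever $a_j>0$. For $e(t)=\Phi(t)e(0)$, identity \eqref{V:eq} with $w=\rho$ yields
$$
\dot V\leq-\frac{\lambda_{min}(Q)}{\lambda_{max}(P)}V\leq-\frac{2\varepsilon}{1+t}V
$$
Also $e_j^2\leq P_{jj}V$, by the Cauchy--Schwarz inequality. So if $a_j>0$, the $j$th row of $\Phi(t)$ has norm at most $c(1+t)^{-\varepsilon}$. By \eqref{Delta}, for all $i,j$,
$$
|Y_{ij}-Y_{ij}^*|=a_j|\Delta_{ij}|/q_i\leq c(1+t)^{-\varepsilon}
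$$
As $Y^*_{ij}\geq0$, there is a time $T_0$, independent of $\rho$, after which $\frac12+\sum_jY_{ij}\geq\frac14$ for all $i$. Since $k>0$, equation \eqref{xi} shows that after $T_0$ we have $\dot\xi_i\geq\frac14$ whenever $\xi_i\leq0$. By \eqref{open}, $|\xi_i(T_0)|\leq c$. The first claim follows with $T=T_0+4c$.

On $[0,T]$ we have $P\leq\overline pI$ with $\overline p$ given by \eqref{open}, and so $g_j^2\leq\overline pk$ for all $j$. For $b\geq1$, let $d_i=g_i+bk$. By \eqref{ric},
$$
\dot d_i=(Ag+PA^TC^T+QC^T)_i+2bCAg+bCQC^T-\rho kd_i
$$
At a time when $d_i=0$ we have $b^2k^2=g_i^2\leq\overline pk$. Hence $k\leq\overline p/b^2$ and $|g_j|\leq\overline p/b$ for all $j$, so that $\dot d_i\geq bCQC^T-c$ with $c$ independent of $b$. Choose $b$ so large that this bound is positive and that all $d_i(0)>0$. Then no $d_i$ can vanish on $[0,T]$. Thus $g_i\geq-bk$, and $\sum_i|g_i|\leq(1+2nb)k$. \hfill$\square$

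\subsection{Main result}

\begin{thm}\label{main}
Let Assumptions 1 and 2 hold, and let $P(0)>0$. There are constants $T$ and $c_0$, depending only on $(A,C,Q,P(0))$, with the following property. For every nondecreasing sensor $\phi$ and every $R$, $u$, $x(0)$, $\hat x(0)$, the EKF is defined for all $t\geq0$, and any two solutions of the virtual system \eqref{virtual} satisfy
\begin{align}\label{mainbound}
|z_1(t)-z_2(t)|\leq c_0e^{-a_1t}|z_1(0)-z_2(0)|
\end{align}
Moreover $e^{a_1t}\norm{z_1(t)-z_2(t)}_{a_1}$ is nonincreasing for $t\geq T$, and for $t\geq0$ if $P(0)=\Sigma$. These statements apply in particular to the estimation error $\hat x-x$.
\end{thm}

For an asymptotically stable plant, the EKF is thus globally exponentially convergent for every nondecreasing sensor. Saturations, flat zones and unbounded slopes are all allowed. A constant sensor shows that the rate $a_1$ cannot be improved in this generality.

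\paragraph{Proof} Let $e$ solve \eqref{err}, for any continuous $\rho,w\geq0$. Take $T,B$ from Lemma \ref{entry} and put $U=\sum_{i\geq1}|e_i|+B|Ce|$. Since $\dotex Ce=-\sum_ia_ie_i-wkCe$, the right derivative of $U$ on $[0,T]$ is at most
$$
w|Ce|\Big(\sum_i|g_i|-Bk\Big)+B\sum_ia_i|e_i|\leq Ba_nU
$$
For $t\geq T$, Lemmas \ref{normlem} and \ref{entry} show that $e^{a_1t}\norm e_{a_1}$ is nonincreasing. If $P(0)=\Sigma$, Lemma \ref{poslem} gives this from $t=0$. This proves \eqref{mainbound} as long as the solutions exist. Taking $z_2=x$ shows that neither $\hat x$ nor any other solution of \eqref{virtual} escapes in finite time. By \eqref{open}, neither does $P$. \hfill$\square$

\begin{rem}
The estimates use only $\rho,w\geq0$. They hold for any continuous signal $y_m$, as long as the solutions exist, and they allow $\phi$ and $R$ to depend on time. They concern solutions which share one gain $K(t)$. They do not compare two runs of \eqref{EKF}--\eqref{ric} driven by data that the model cannot produce.
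\end{rem}

\section{An explicit rate of convergence}\label{III}

If $a_1=0$, Theorem \ref{main} only gives a bounded error, and any convergence must come from the measurements. Suppose that $0<m\leq\phi'\leq M$, and let
$$
\underline\rho=\frac{m^2}R,\qquad\overline\rho=\frac{M^2}R,\qquad\theta=\sum_{i\geq2}\frac{q_i}{2a_i}
$$

\begin{thm}\label{rate}
Let Assumptions 1 and 2 hold, with $0<m\leq\phi'\leq M$. Let $\zeta>0$ and $\gamma\in(a_1,a_2)$ be the unique solutions of
\begin{align}\label{secular}
\overline\rho q_1\zeta^2+(2a_1+\overline\rho\theta)\zeta=1,\qquad\sum_{i=1}^n\frac{q_i}{\gamma-a_i}=\frac1{\underline\rho\zeta}
\end{align}
Then for every $P(0)>0$, any two solutions of \eqref{virtual}, and in particular $\hat x$ and $x$, satisfy
$$
\norm{z_1(t)-z_2(t)}_\gamma\leq c_1e^{-\gamma t}\norm{z_1(0)-z_2(0)}_\gamma
$$
where $c_1$ depends only on $(A,C,Q,R,P(0),m,M)$. If $P(0)=\Sigma$, with $\xi_1^0\geq\zeta$ in the case $a_1=0$, then $c_1=1$.
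\end{thm}

\paragraph{Proof} The sum in \eqref{secular} decreases on $(a_1,a_2)$ from $+\infty$ to $-\infty$ (to $0$ if $n=1$), so $\gamma$ is well defined. We use only that $\rho$ and $w$ take values in $[\underline\rho,\overline\rho]$. We may suppose $\xi_1^0\geq\zeta$: this follows from \eqref{secular} if $a_1>0$, and is a matter of choice if $a_1=0$.

By Lemma \ref{poslem}, $S^*_{1j}\leq0$ for $j\geq2$, so that $\sum_ja_jS_{1j}^*\leq a_1g_1^*$. The same lemma gives $k^*\leq q_1\xi_1^*+\theta$. Summing \eqref{S} over $j$, we obtain
$$
\dot\xi_1^*\geq1-(2a_1+\overline\rho\theta)\xi_1^*-\overline\rho q_1(\xi_1^*)^2
$$
Hence $\xi_1^*\geq\zeta$ at all times. Since $g_i^*\leq q_i\xi_1^*$, the left member of \eqref{cond} for $g^*$ is at least
$$
w\xi_1^*(\gamma-a_1)\sum_{i=1}^n\frac{q_i}{\gamma-a_i}=(\gamma-a_1)\frac{w\xi_1^*}{\underline\rho\zeta}\geq\gamma-a_1
$$
By Lemma \ref{normlem}, $\mu_\gamma(A-wg^*C)\leq-\gamma$. This settles the case $P(0)=\Sigma$.

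Taking $w=\rho$ gives $\norm{\Phi^*(t)}_\gamma\leq e^{-\gamma t}$, and $\Phi$ is bounded by the proof of Theorem \ref{main}. By \eqref{Delta}, $|g-g^*|\leq ce^{-\gamma t}$. As $w\leq\overline\rho$, it follows that
\begin{align}\label{key}
\mu_\gamma(A-wgC)\leq-\gamma+c'e^{-\gamma t}
\end{align}
Integration gives the result with $c_1=e^{c'/\gamma}$. \hfill$\square$

\subsection{Particular case of a conserved quantity}

Together, the two theorems determine which nondecreasing sensors make the filter converge, with no global bound on the slope.

\begin{cor}\label{iff}
Let Assumptions 1 and 2 hold with $a_1=0$, and let $\phi'\geq0$. The error tends to zero for every $\hat x(0)$, every $P(0)>0$, and every input and trajectory for which $Cx$ is bounded, if and only if $\phi'$ vanishes nowhere. The convergence of each such run is then exponential.
\end{cor}

\paragraph{Proof} By Theorem \ref{main}, $Cx$ and $C\hat x$ remain in a compact interval. If $\phi'>0$, the functions $\rho$ and $w$ attached to $e=\hat x-x$ lie between two positive constants, and \eqref{key} applies. Conversely, let $\phi'(s)=0$ and $u=0$. Then $\hat x\equiv(s,0,\dots,0)^T$ solves \eqref{EKF} for the true state $x\equiv(s+1,0,\dots,0)^T$. \hfill$\square$

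\medskip
As an example, consider the heat equation on an insulated rod of unit length, divided into $n$ cells, with a nonlinear thermometer in an end cell. In cell coordinates, $-A/n^2$ is the Laplacian of a path and $C=(1,0,\dots,0)$. Take $Q=nI$, the discretization of spatially white noise. The cosine eigenvectors give $a_1=0$, $q_1=1$ and, for $1\leq j<n$,
$$
a_{j+1}=4n^2\sin^2\frac{j\pi}{2n}\geq4j^2,\qquad q_{j+1}=2\cos^2\frac{j\pi}{2n}\in(0,2]
$$
Thus $\theta\leq\pi^2/24<1/2$, and $1/\zeta=\overline\rho\zeta+\overline\rho\theta\leq\overline\rho^{1/2}+\overline\rho/2$. If $\gamma\leq1$, then $\sum_{i\geq2}q_i/(a_i-\gamma)\leq\sum_{j\geq1}2/(4j^2-1)=1$. Whether or not $\gamma\leq1$, we conclude from \eqref{secular} that
$$
\frac1\gamma\leq1+\frac{M\sqrt R+M^2/2}{m^2}
$$
The global time constant is therefore bounded independently of the mesh.

\subsection{Noisy dynamics and measurements}

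Replace \eqref{plant} by $dx=(Ax+u)dt+dW$ and $dy=\phi(Cx)dt+dW'$, and replace $y_m\,dt$ by $dy$ in \eqref{EKF}. Here $(W,W')$ is a Brownian motion whose covariance per unit time has trace $\nu^2>0$. This covariance need not agree with $Q$ and $R$. The initial values are deterministic.

\begin{cor}\label{noise}
Under the assumptions of Theorem \ref{rate}, for every $\nu$, every initial error and every $t\geq0$,
$$
\mathbb E|\hat x(t)-x(t)|^2\leq c_2\big(e^{-\gamma t}|\hat x(0)-x(0)|^2+\nu^2\big)
$$
where $c_2$ depends only on $(A,C,Q,R,P(0),m,M)$.
\end{cor}

\paragraph{Proof} The error obeys $de=Je\,dt+K\,dW'-dW$, where $J=A-wgC$ satisfies \eqref{key} on every path. If $a_j>0$, then $g_j^2\leq P_{jj}k\leq ck$. Hence
$$
\dot k=2CAg+CQC^T-\rho k^2\leq c(1+\sqrt k)-\underline\rho k^2
$$
So $k$, and with it $g$, $K$ and $J$, are bounded by deterministic constants.

Let $F=\norm\cdot_\gamma^2$. Almost everywhere, $|\nabla F(z)|\leq c|z|$ and $\nabla F(z)\cdot Jz\leq2\mu_\gamma(J)F(z)$. Fix a smooth even probability density $\psi$ supported in the unit ball, and let $U$ be the convolution of $F$ with $\nu^{-n}\psi(\cdot/\nu)$. By convexity $U\geq F$. Moreover $U(e)\leq c(|e|^2+\nu^2)$ and $|\nabla^2U(e)|\leq c(|e|+\nu)/\nu$. Writing $Je=J(e-z)+Jz$ under the convolution gives
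$$
\nabla U(e)\cdot Je\leq2\mu_\gamma(J)U(e)+c\nu(|e|+\nu)
$$
By It\^o's formula and Young's inequality, the drift of $U(e)$ is at most $(-\gamma+2c'e^{-\gamma t})U+c\nu^2$. Multiply by the integrating factor, stop when $|e|$ reaches a level $\ell$, take expectations, and let $\ell\to\infty$. This excludes explosion and, by Fatou's lemma, gives the bound. \hfill$\square$

\section{Limits of the result}\label{IV}

\subsection{Arbitrary plants and tunings}

Without Assumptions 1 and 2, monotonicity must be replaced by a much stronger condition. Its sufficiency is the classical gain margin argument \cite{SA77,SA78}, which we include for comparison.

\begin{thm}\label{two}
Let $0<m\leq\phi'\leq M$ and fix $R>0$. The EKF converges from all initial conditions, for every observable pair $(A,C)$, every $Q>0$ and every input, if and only if
\begin{align}\label{secant}
\phi'(\alpha)\leq2\,\frac{\phi(\alpha)-\phi(\beta)}{\alpha-\beta}\qquad\text{for all }\alpha\neq\beta
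\end{align}
In particular it does so if $M\leq2m$.
\end{thm}

\paragraph{Proof} By comparison with the time-invariant Riccati equation in which $\rho=m^2/R$, whose solution is bounded by observability, $P\leq\overline pI$ for some $\overline p$. For $e=\hat x-x$, condition \eqref{secant} gives $\rho\leq2w$. Then \eqref{V:eq} yields $\dot V\leq-\lambda_{min}(Q)V/\overline p$, while $|e|^2\leq\overline pV$.

Conversely, suppose that the tangent slope $s_0=\phi'(\alpha)$ and the secant slope $s_1$ between $\alpha$ and $\beta$ satisfy $s_0>2s_1$. Take $n=1$, $C=1$, $A=s_0s_1/R$, $Q=s_0(s_0-2s_1)/R$ and $u=-A\beta$. Then $(x,\hat x,P)=(\beta,\alpha,1)$ is an equilibrium. \hfill$\square$

\medskip
That last plant is unstable. The next result shows that the ratio $2$ remains sharp among asymptotically stable relaxation plants, so Assumption 2 cannot be dropped.

\begin{thm}\label{sharp}
Let $0<\kappa<1/2$ and $R=1$. There exist a plant satisfying Assumption 1 with $a_1>0$, a matrix $Q>0$, a smooth sensor with $\kappa\leq\phi'\leq1$, a bounded input, and a bounded solution of \eqref{plant}--\eqref{ric}, such that $P>0$ is constant and $\inf_{t\geq0}|\hat x(t)-x(t)|>0$.
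\end{thm}

\paragraph{Proof} Modal coordinates are not used here. Let $A_0$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. Let $C=(1,0,\dots,0)$ and $Q_0=\diag(0,\dots,0,1)$. Let $P_0$ be the stabilizing equilibrium of \eqref{ric} for these data and $\rho=1$, and put $b(s)=\det(sI-A_0+P_0C^TC)$. The return difference identity \cite{KS} reads $b(s)b(-s)=1+(-1)^ns^{2n}$. The roots of $b$ are therefore the Butterworth poles $p_j=i\exp(i\pi(2j-1)/(2n))$, $1\leq j\leq n$, and
$$
\tau:=-\sum_jp_j=\frac1{\sin(\pi/(2n))}\geq\frac{2n}\pi
$$
The characteristic polynomial of $A_0-\kappa P_0C^TC$ is affine in $\kappa$, so it equals $(1-\kappa)s^n+\kappa b(s)$. Dividing by $s^n$ and putting $s=\tau/\lambda$ gives
$$
1-\kappa+\kappa\prod_j(1-p_j\lambda/\tau)
$$
Since $|p_j|=1$ and $n/\tau^2\to0$, this tends locally uniformly to $1-\kappa+\kappa e^\lambda$ as $n\to\infty$. The limit vanishes at $\lambda=\log\frac{1-\kappa}\kappa+i\pi$, which has positive real part. By Hurwitz's theorem we can fix $n$ such that $A_0-\kappa P_0C^TC$ has an eigenvalue with positive real part.

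Let $A=A_0-\varepsilon\diag(1,\dots,n)$ and $Q=Q_0+\varepsilon I$, with $\varepsilon>0$ small. Assumption 1 holds with $a_1=\varepsilon$. By the implicit function theorem there is a stabilizing equilibrium $P$ of \eqref{ric}, for $\rho=1$, close to $P_0$. It is positive definite because $Q>0$. With $g=PC^T$, the matrix $A-gC$ is stable, while $J=A-\kappa gC$ has an eigenvalue with positive real part.

We may suppose that $J$ has no eigenvalue on the imaginary axis. Indeed, an eigenvalue $i\omega$ requires $L(i\omega)=-1/\kappa$, where $L(s)=C(sI-A)^{-1}g$. As $L(s)\sim Cg/s$ at infinity, $L$ is not even, so it is real at only finitely many points of that axis. It then suffices to increase $\kappa$ slightly.

Choose a smooth $\phi$ with $\phi(0)=0$, $\phi'(0)=1$, $\kappa\leq\phi'\leq1$, and $\phi'=\kappa$ outside $[-1,1]$. Consider
\begin{align}\label{lure}
\dot x=Ax-g\phi(Cx)=Jx+r(x)
\end{align}
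where $r$ is bounded. The origin is asymptotically stable. Let $\Omega$ be its basin, an open invariant set, and let $\Pi$ be the unstable spectral projection of $J$. Every bounded forward solution satisfies
$$
\Pi x(0)=-\int_0^\infty e^{-Jt}\Pi r(x(t))\,dt
$$
So $\Pi$ is bounded on $\Omega$ and on its closure. In particular $\Omega\neq\RR^n$, and the boundary $\partial\Omega$ is a nonempty closed invariant set which does not contain $0$.

Let $x(t)$ be a solution of \eqref{lure} in $\partial\Omega$. Then $\Pi x$ is bounded. So is $(I-\Pi)x$, which obeys a stable linear equation with bounded input. Put $u(t)=-g\phi(Cx(t))$. Then $x$ solves \eqref{plant}, and $\hat x\equiv0$ with the constant matrix $P$ solves \eqref{EKF}--\eqref{ric}. \hfill$\square$

\subsection{Two sensors}\label{twosensors}

The restriction to one sensor cannot be dropped either. Take
$$
A=\diag(0,-1),\qquad Q=\diag(2,22),\qquad C_1=(9,22),\qquad C_2=(3,8)
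$$
Let the outputs be $\phi_1(C_1x)$ and $\phi_2(C_2x)$. The sensors are smooth, with slopes between positive constants, and satisfy $\phi_j(0)=0$, $\phi_j'(0)=1$ and $\phi_1(30)=\phi_2(6)=1$. By Theorem \ref{rate}, the EKF built on either sensor alone converges globally. Now use both, with $R=I$, and let
$$
u=\begin{pmatrix}0\\-6\end{pmatrix},\qquad x=\begin{pmatrix}18\\-6\end{pmatrix},\qquad\hat x=0,\qquad P=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}>0
$$
Then $Ax+u=0$ and both outputs equal $1$. The two columns of the gain are $K_1=PC_1^T=(1,4)^T$ and $K_2=PC_2^T=(-1,2)^T$. We have
$$
u+K_1+K_2=0,\qquad AP+PA^T+Q=\begin{pmatrix}2&2\\2&20\end{pmatrix}=K_1K_1^T+K_2K_2^T
$$
The filter is thus at rest, with $\hat x\neq x$.

\section{Links with earlier work}\label{V}

\subsection{The choice of metric}

The virtual system comes from \cite{jouffroy,BS}. The use of $\ell^1$ norms for compartmental systems is classical \cite{maeda}, and is a standard tool of contraction theory \cite{russo}. Lemma \ref{normlem} is an instance of it. That lemma is also related to Levin's bound for Volterra equations with nonnegative nonincreasing kernels \cite{levin}.

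For a \emph{constant} vector $g>0$, the transfer function $C(sI-A)^{-1}g$ is a relaxation system in the sense of Willems \cite{willems}. Stability under monotone feedback then follows from passivity, with storage function $\sum_ie_i^2/g_i$. This function depends on $g$, so the argument does not cover the EKF, whose gain moves with the estimate. The relaxation structure has been used to solve $H_\infty$ problems in closed form \cite{pates}. Positivity of optimal strategies in quadratic problems with convex or completely monotone kernels is known in mathematical finance \cite{ASS,AS}.

What appears to be new is the content of Lemmas \ref{poslem} and \ref{entry}, together with its consequences for the EKF. The Riccati flow drives the gain into the positive cone, from any initial covariance and uniformly over all time-varying weights $\rho$.

\subsection{Comparison of guarantees}

For linear dynamics, the basin of attraction tabulated in \cite{BS} has radius
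$$
(\underline q\,\underline p\,\underline r)^{1/2}/(\sqrt2\,\kappa_C\,\overline p^{3/2})
$$
Here $\kappa_C$ bounds the Hessian of the output map, $\underline q$ and $\underline r$ are lower bounds for $Q$ and $R$, and $\underline pI\leq P\leq\overline pI$ is assumed. Under the hypotheses of Theorem \ref{rate} the basin is the whole space, whatever $\kappa_C$. Table \ref{table} lists the closest results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{3.2cm}|p{3.2cm}|l|}
\hline
&\textbf{Plant and tuning}&\textbf{Output}&\textbf{Initial error}\\
\hline
\cite{Reif,BS}&nonlinear, bounds on $P$ assumed&bounded curvature&small\\
\hline
\cite{deza}&nonlinear normal form, high gain&linear in those coordinates&any\\
\hline
\cite{delmoral,karvonen}&nonlinear, Euclidean contraction condition&linear&any\\
\hline
Gain margin \cite{SA78}&linear, observable, any $Q>0$&$M/m\leq2$&any\\
\hline
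Theorem \ref{main}&linear, Assumptions 1 and 2, $a_1>0$&scalar, nondecreasing&any\\
\hline
Theorem \ref{rate}&linear, Assumptions 1 and 2&scalar, any finite $M/m$&any\\
\hline
\end{tabular}
\caption{Settings of stability guarantees for the continuous-time EKF. The fourth row is the gain margin argument as applied in Theorem \ref{two}.}\label{table}
\end{table}

In the stochastic setting, the bound of \cite{Reif00} needs a small initial error and small noise, and those of \cite{delmoral,karvonen} need linear measurements. Corollary \ref{noise} needs none of these, and its hypotheses can be checked before the filter is run. On the other hand, those works allow a nonlinear drift and several outputs, which we do not. With exact data and an invertible sensor, one could of course apply $\phi^{-1}$ and run a linear filter. That is a different observer, and it is not available when the sensor has flat zones or the measurement carries white noise.

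\subsection{On adding a term to the Riccati equation}

Generalizing a modification proposed in \cite{Reif}, Bonnabel and Slotine \cite{BS} observe that adding a positive definite matrix $2N$ to the Riccati equation improves the guaranteed local rate, provided the bounds on $P$ persist. The global effect can be the opposite. Take the plant, the sensor and the matrix $Q$ of Theorem \ref{sharp}. Let $Q'>0$ be diagonal in modal coordinates, and so small that $2N=Q-Q'>0$. The EKF tuned with $Q'$ converges globally, by Theorem \ref{main}. Once $2N$ is added, it has a bounded run which does not converge, although $P$ is constant along that run. A sufficient condition for the added term to preserve global convergence is that $Q'+2N$ still satisfies Assumption 2.

\end{document}
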